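# SPARSE WEIGHTED GRAPHS WITH PRESCRIBED LOW FREQUENCIES FOR SENSOR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider $N$ sensors and $r$ orthonormal zero-mean signals, such as the principal components of past readings. We ask how many edges a positively weighted graph needs if these signals are to be, exactly and in order, its first $r$ nonconstant Laplacian eigenvectors. We prove that average degree $O(r^2)$ always suffices, with no assumption on the signals. For $N\ge r^6$, the optimal average degree in the worst case is

$$\Theta\left(r+\frac{r^2}{\log N\,\log(2+r/\log N)}\right).$$

For fixed $r$ it converges to $2r+2$ as $N\to\infty$. Consequently, the first $r+1$ Fourier vectors of a sparse graph can approximate any random signal of finite energy as well as its first $r$ Karhunen–Loève vectors. The results concern existence, and no running time is claimed.

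***Index Terms*—** Graph Fourier transform, graph construction, inverse eigenvector problem, sparsification, wireless sensor networks.

## 1. INTRODUCTION

A *wireless sensor network* can leave most of its nodes asleep when its readings are compressible in a known basis. In *Graph Spectral Compressed Sensing* (GSCS), Zhu and Rabbat [1] obtain this basis from the *Graph Fourier Transform* (GFT) and fit the lowest frequencies to a few randomly sampled nodes. The method depends on finding a graph whose lowest frequencies describe the data. They use a nearest-neighbor graph built from sensor locations or from the mean of recent estimates.

The best basis for linear approximation is the Karhunen–Loève transform. A basic question is therefore whether anything is lost by requiring the basis to come from a sparse graph, and how sparse that graph can be.

Algorithms for fitting graphs to given eigenvectors appear in [2, 3]. Babecki and Shiroma [4] prove that every orthonormal basis containing a constant vector is the GFT of a weighted graph, but their graph is dense. Daitch et al. [5] fit a graph of average degree at most $2r+2$ to $r$ signals, without making the signals eigenvectors. Spectral sparsification [6] removes edges but moves the eigenvectors. Babecki et al. [7] study subgraphs that retain the first eigenpairs exactly, with a count of linear constraints as a heuristic for their sparsity.

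In our problem such a count suggests average degree about $2r$. Carathéodory's theorem does keep the signals as eigenvectors at this degree. However, it does not prevent other eigenvectors from moving below them.

We make two contributions. First, we construct graphs whose average degree is bounded independently of $N$, for arbitrary signals. To our knowledge, no such bound was known for general $r$.

Second, we prove matching lower bounds when $N\ge r^6$. In this range the constraint count has the right order exactly when $r=O(\log N)$. At $N=r^6$, the worst-case degree is of order $r^2/\log^2r$.

Section 2 states the results and Section 3 applies them to data gathering. Section 4 contains the proofs, and Section 5 concludes.

## 2. PRESCRIBING THE GRAPH FOURIER TRANSFORM

### 2.1. The Graph Fourier Transform of a Weighted Graph

For a symmetric matrix $A$, write $A[f,g]=f^TAg$ and $A[f]=A[f,f]$. Let $\mathbf 1$ be the all-ones vector and $J=\mathbf 1\mathbf 1^T$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

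A graph on $N$ nodes with symmetric weights $w_{ij}\ge0$ has Laplacian $L$, where $L[f]=\sum_{i<j}w_{ij}(f_i-f_j)^2$. Its edges are the pairs of positive weight. Its average degree is twice the number of edges divided by $N$. The GFT basis consists of the eigenvectors of $L$, ordered by the eigenvalues $0=\lambda_0\le\dots\le\lambda_{N-1}$. Weights are necessary for our problem, since there are only finitely many unweighted graphs.

**Definition 1.** Let $1\le r<N$, and let $u_1,\dots,u_r$ be orthonormal and orthogonal to $\mathbf 1$. A graph *realizes* this system if $Lu_a=\lambda_au_a$ for $a\le r$ and
$$0<\lambda_1<\dots<\lambda_r<\lambda_{r+1},$$
with the convention $\lambda_N=\infty$. It *realizes the span* if $\lambda_1>0$, $\lambda_r<\lambda_{r+1}$, and its first $r$ nonconstant eigenvectors span the same space as the system.

**Definition 2.** $K(N,r)$ is the least number such that every system of $r$ vectors as above is realized by a graph of average degree at most $K(N,r)$.

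### 2.2. The Optimal Degree

**Theorem 2.1.** *For all $1\le r<N$, we have $K(N,r)\lesssim r^2$. If also $N\ge r^6$, then*
$$K(N,r)\asymp r+\frac{r^2}{\log N\,\log(2+r/\log N)}.$$

For a fixed number of signals, we obtain the exact constant.

**Theorem 2.2.** *For all $1\le r<N$, some system requires at least $(r+1)(N-r)-1$ edges. For every fixed $r$,*
$$\lim_{N\to\infty}K(N,r)=2r+2.$$

Similar obstructions remain if only the span is prescribed.

**Theorem 2.3.** *(a) Almost every $r$-dimensional subspace of $\mathbf 1^\perp$ requires at least $r(N-r-1)$ edges to be realized as a span.*

*(b) There is an absolute constant $C_0$ such that, if $N\ge r^6$ and $r\ge C_0\log N$, some subspace of $\mathbf 1^\perp$ of dimension at most $r$ requires average degree $\gtrsim r^2/(\log r\log N)$.*

The two logarithms in Theorem 2.1 come from two spectral gaps. Suppose $r\gg\log N$ and $\lambda_r=1$. In our construction, most unwanted directions lie about $(\log N)/r$ above the prescribed band. A smaller family, still too large to preserve exactly, lies only about $\log(r/\log N)/r$ above it. The degree is the reciprocal of the product of these gaps, and Section 4.5 shows that this cost is unavoidable.

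## 3. APPLICATION TO WIRELESS SENSOR NETWORKS

As in [1], let $U_\gamma$ contain the first $\gamma$ GFT vectors, and let $\epsilon_l(\gamma,x)=\|x-U_\gamma U_\gamma^Tx\|^2$. The oracle estimator $\hat x$ is the least squares fit of these vectors to the sampled readings.

Let $x$ be a random signal with finite second moment. Let $\sigma_1\ge\dots\ge\sigma_{N-1}$ be the eigenvalues of $\mathbb E\,xx^T$ compressed to $\mathbf 1^\perp$.

**Corollary 3.1.** *For each $1\le r<N$, there is a connected weighted graph of average degree at most $K(N,r)$ with the following properties for every $1\le\gamma\le r+1$.*

*(i) $\mathbb E\,\epsilon_l(\gamma,x)=\sum_{j\ge\gamma}\sigma_j$. No connected graph has smaller error, and neither does any fixed subspace of dimension $\gamma-1$.*

*(ii) Let $\mu=N\max_i(U_\gamma U_\gamma^T)_{ii}$ and $0<\delta<1$. Draw $M\ge8\mu\log(\gamma/\delta)$ independent uniform nodes, independently of $x$. On an event $\mathcal A$ of probability at least $1-\delta$,*
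$$\mathbb E\big[\|x-\hat x\|^2\,1_{\mathcal A}\big]\le(1+4\mu/M)\sum_{j\ge\gamma}\sigma_j.$$

*Proof.* Realize the eigenvectors belonging to $\sigma_1,\dots,\sigma_r$. The range of $U_\gamma$ is then optimal among subspaces of dimension at most $\gamma$ that contain $\mathbf 1$. This gives (i).

Part (ii) is the standard argument of [8]. By the matrix Chernoff bound, the sampled Gram matrix, scaled by $N/M$, is at least $I/2$ except with probability $\gamma e^{-M/(8\mu)}$. The equally scaled vector of sampled inner products with the residual has second moment at most $(\mu/M)\epsilon_l(\gamma,x)$. ∎

For spatially correlated signals, the corollary applies to the second-moment matrix of the field. For temporally correlated signals, it applies to that of the last $r$ estimates, all of which then lie exactly in the span of the first $r+1$ GFT vectors. The parameter $\mu$ is determined by the data. The edges may join distant sensors, which costs no communication because GSCS uses the graph only at the fusion center.

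## 4. PROOFS

Put $n=r+1$ and $Z=\operatorname{span}(\mathbf 1,u_1,\dots,u_r)$. Fix $E=\sum_a\varepsilon_au_au_a^T$, where $1>\varepsilon_1>\dots>\varepsilon_r>0$ are small enough that all $|E_{ij}|\le1/(4N)$. Consider
$$L=I-J/N-E+Q,\qquad Q\succeq0,\quad QZ=0.\tag{1}$$
Then $L\mathbf 1=0$, $Lu_a=(1-\varepsilon_a)u_a$, and $L\succeq I$ on $Z^\perp$. If its off-diagonal entries are nonpositive, $L$ is the Laplacian of a graph realizing the system. Any other Laplacian $L+\Delta$ also realizes the system, provided that
$$\Delta Z=0,\qquad Q+\Delta\succeq0.\tag{2}$$

### 4.1. Dense Graphs from Random Half-Spaces

We want $Q$ to be large although its off-diagonal entries must not exceed about $1/N$. We obtain it from the Hessian of a concave function. This idea is related to Izmestiev's use of volume Hessians [9] and to the variational construction of moment measures [10].

We use Prékopa's theorem [11]: marginals of log-concave functions are log-concave. In particular, linear images and independent sums preserve log-concavity of laws, and log-concave densities have log-concave survival functions.

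**Lemma 4.1.** *Let $k\ge2$ and $\tau_1,\dots,\tau_N>0$. There are a diagonal matrix $D=\operatorname{diag}(d_i)\succ0$ and a symmetric matrix $\Gamma$ such that*

*(i) $0\preceq\Gamma\preceq D$ and $(D-\Gamma)Z=0$;*

*(ii) $\Gamma_{ij}\ge-1/N$ and $\Gamma_{ii}\le e^k/N$;*

*(iii) $1/d_i\ge\tau_i$ and $\operatorname{tr}D^{-1}\le2nN/k+3\sum_i\tau_i$.*

*Proof.* Set $\rho=e^{-k}$ and $s_i=\tau_i/(\rho N)$. Define
$$\psi_i(t)=s_i\log(1+e^{t/s_i})-\rho t,\qquad F(c)=\log\int_Z\exp\Big(-\sum_i\psi_i(c_i+v_i)\Big)dv.$$
Each $\psi_i$ is convex and satisfies $\psi_i(t)\ge\rho|t|$. Thus $F$ is smooth, concave and invariant under translation by $Z$. It tends to $-\infty$ as $\operatorname{dist}(c,Z)\to\infty$, so it has a maximizer $c$.

Let $Y=c+v$, where $v$ has density proportional to the integrand. Put
$$p_i=\psi_i'(Y_i)+\rho=(1+e^{-Y_i/s_i})^{-1}.$$
The equation $\nabla F(c)=0$ gives $\mathbb Ep_i=\rho$. Define
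$$d_i=\frac{\mathbb E\psi_i''(Y_i)}{\rho^2N},\qquad\Gamma=\frac{\operatorname{Cov}(p)}{\rho^2N}.$$
Then $D-\Gamma=-\nabla^2F(c)/(\rho^2N)$, which proves (i). Part (ii) follows from $0\le p_i\le1$. Since $\psi_i''(Y_i)\le p_i/s_i$, we also have $1/d_i\ge\tau_i$.

It remains to bound the trace. Integration by parts on $Z$ gives
$$\sum_i\operatorname{Cov}(Y_i,p_i)=\mathbb E\sum_iv_i\psi_i'(Y_i)=n.\tag{3}$$
Fix $i$, let $\xi$ be an independent standard logistic variable, and set $\zeta=Y_i+s_i\xi$. Then $\mathbb P(\zeta>0\mid Y)=p_i$. The function $\varphi(t)=-\log\mathbb P(\zeta>t)$ is convex, with $\varphi(0)=k$ and $\varphi'(0)=\rho Nd_i$. As $\varphi(\zeta)$ is a standard exponential variable, the tangent inequality gives $1\ge k+\rho Nd_i\,\mathbb E\zeta$. Hence
$$\frac{k-1}{Nd_i}\le-\rho\,\mathbb E\zeta\le\operatorname{Cov}(\zeta,1_{\zeta>0})=\operatorname{Cov}(Y_i,p_i)+s_i\mathbb E[\xi1_{\zeta>0}].$$
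The last expectation is at most $k\rho+\mathbb E(\xi-k)_+\le(k+1)\rho$. Summing over $i$ and using (3) proves (iii). ∎

For any pair $(D,\Gamma)$ satisfying (i), define its *exceptional space* $V$ as the span of the solutions of $\Gamma v=\nu Dv$ with $\nu>1/2$. Then $Z\subseteq V$ and $\dim V\le2\operatorname{tr}(D^{-1}\Gamma)$. By simultaneous diagonalization, every $f$ has a representative $f'\in f+V$ with
$$D[f']\le2(D-\Gamma)[f].\tag{4}$$

### 4.2. Sparsification under Exact Constraints

The next lemma is a variant of known sparsification results. It uses the barrier of [6], the halving scheme of Reis and Rothvoss [12], and the second-order argument of [13, 14], where [14] also allows linear constraints. We give a proof because we need the coefficient of $q$ to be one.

**Lemma 4.2.** *Let $T_1,\dots,T_m$ be entrywise nonnegative $p\times p$ matrices with sum $T\ne0$. Let $a_1,\dots,a_m\in\mathbb R^q$ and $0<\delta\le1$. There are $c_e\ge0$, at most $q+O(\sqrt{pq}/\delta+p/\delta^2)$ of them nonzero, with*
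$$\sum_ec_ea_e=\sum_ea_e,\qquad\Big\|\sum_ec_eT_e-T\Big\|\le\delta\|T\|.$$

*Proof.* Put $\lambda=2\|T\|$. Applying the inverse of $\lambda I-\left(\begin{smallmatrix}0&T\\T^T&0\end{smallmatrix}\right)$ to $\mathbf 1$ gives positive vectors $\alpha,\beta$ with $T\beta\le\lambda\alpha$ and $T^T\alpha\le\lambda\beta$. With $\mathbf e_i$ the coordinate vectors, set
$$v_{ij}=\sqrt{\beta_j/\alpha_i}\,\mathbf e_i\oplus\sqrt{\alpha_i/\beta_j}\,\mathbf e_j,\qquad A_e=\frac1{2\lambda}\sum_{i,j}(T_e)_{ij}v_{ij}v_{ij}^T.$$
Then $A_e\succeq0$ and $\sum_eA_e\preceq I$, and the off-diagonal block of $A_e$ is $T_e/(2\lambda)$. It suffices to preserve $\sum_eA_e$ within $\delta/4$.

*One step.* Suppose $m=q+h$ terms remain, with $h>0$ and $\sum_eA_e\preceq2I$. Let
$$\Xi(x)=\sum_ex_e\,(A_e\oplus-A_e),\qquad\hat A_e=A_e\oplus A_e.$$
These matrices have size $\ell=4p$. Put $\eta=\sqrt m/h$ and $\kappa=64\sqrt\ell/(\eta h^2)$. Minimize
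$$t+\eta^2\operatorname{tr}(tI-\Xi(x))^{-1}-\kappa\|x\|^2$$
over $x\in[-1,1]^m$ with $\sum_ex_ea_e=0$, and over $t>\|\Xi(x)\|$. A minimizer exists because of the barrier. There, $R=(tI-\Xi(x))^{-1}$ satisfies $\eta^2\operatorname{tr}R^2=1$, so $\operatorname{tr}R\le\sqrt\ell/\eta$.

Suppose more than $q+h/2$ coordinates lie in $(-1,1)$. Discard those with $\operatorname{tr}(R\hat A_e)>8\sqrt\ell/(\eta h)$, of which there are fewer than $h/4$. The vectors $z$ supported on the remaining coordinates and satisfying $\sum_ez_ea_e=0$ form a space of dimension greater than $h/4$. On this space, second-order optimality gives
$$H(z):=\eta^2\operatorname{tr}\big(R^2\Xi(z)R\,\Xi(z)\big)\ge\kappa\|z\|^2.$$
But $H$ is positive semidefinite, and $H_{ee}\le\eta^2\operatorname{tr}(R^2\hat A_e)\operatorname{tr}(R\hat A_e)$. Its trace over the remaining coordinates is therefore at most $16\sqrt\ell/(\eta h)=\kappa h/4$, a contradiction.

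Thus at least $h/2$ coordinates equal $\pm1$. Comparing with $x=0$, $t=\eta\sqrt\ell$ gives
$$\Big\|\sum_ex_eA_e\Big\|\le2\eta\sqrt\ell+\kappa m\lesssim\frac{\sqrt{pq}}h+\sqrt{\frac ph}.\tag{5}$$
After changing the sign of $x$ if necessary, multiplying each term by $1+x_e$ removes at least $h/4$ terms.

*Iteration.* Repeat while $h\ge C(\sqrt{pq}/\delta+p/\delta^2)$. Since $h$ decreases geometrically, the errors (5) sum to at most $\delta/4$ for a large constant $C$. This also maintains $\sum_eA_e\preceq2I$. ∎

### 4.3. The Upper Bounds in Theorem 2.1

Take $2\le k_1\le k_2\le n$. Apply Lemma 4.1 with $k_1$ and $\tau_i=n/k_1$ to obtain $(D_1,\Gamma_1)$. Apply it again with $k_2$ and $\tau_i=k_1/(k_2(D_1)_{ii})$ to obtain $(D_2,\Gamma_2)$. Then
$$\operatorname{tr}D_j^{-1}\lesssim nN/k_j,\qquad\operatorname{tr}(D_j^{-1}\Gamma_j)\lesssim ne^{k_j},\qquad D_2\preceq(k_2/k_1)D_1.$$
Set $D=D_1+D_2$, $\Gamma=\Gamma_1+\Gamma_2$ and $Q=(D-\Gamma)/4$. The exceptional spaces $V_1$ of $(D_1,\Gamma_1)$ and $V$ of $(D,\Gamma)$ satisfy
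$$\dim V_1\lesssim ne^{k_1},\qquad\dim V\lesssim ne^{k_2}.$$

The matrix (1) is a Laplacian with weights $w_{ij}=1/N+E_{ij}+\Gamma_{ij}/4>0$. Its weight matrix $W$ is entrywise at most $2J/N+\Gamma/4$. Since $0\preceq\Gamma\preceq D$, the nonnegative matrix $T=D^{-1/2}WD_1^{-1/2}$ obeys
$$\|T\|\le\frac2N\sqrt{\operatorname{tr}D^{-1}\operatorname{tr}D_1^{-1}}+\|D^{1/2}D_1^{-1/2}\|\lesssim\frac n{\sqrt{k_1k_2}}.$$

Apply Lemma 4.2 to $T$, with one term per edge. Impose these linear constraints on the change $\Delta$ in the Laplacian:

- its diagonal vanishes;
- $\Delta V_1=0$;
- $\Delta[v,v']=0$ for all $v,v'\in V$.

There are $O(nNe^{k_1}+n^2e^{2k_2})$ constraints. With $\delta=\min\{1,1/(24\|T\|)\}$, we obtain
$$\|D^{-1/2}\Delta D_1^{-1/2}\|\le1/24,\tag{6}$$
and the number of edges is
$$O\Big(nNe^{k_1}+n^2e^{2k_2}+\frac{n^2N}{k_1k_2}\Big).\tag{7}$$

We verify (2). First, $\Delta Z=0$ because $Z\subseteq V_1$. Given $f$, use (4) to choose $f_1\in f+V_1$ and $f_2\in f+V$ with $D_1[f_1]\le8Q[f]$ and $D[f_2]\le8Q[f]$. The constraints give $\Delta[f-f_2]=0$ and $\Delta f=\Delta f_1$. Therefore
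$$\Delta[f]=2\Delta[f_2,f_1]-\Delta[f_2].$$
By (6) and $D_1\preceq D$, this has absolute value at most $Q[f]$. Hence the sparse graph realizes the system.

Taking $k_1=k_2=2$ in (7) proves $K(N,r)\lesssim r^2$. If $N\ge r^6$, take
$$k_2=\max\{2,\min\{n,\tfrac13\log N\}\},\qquad x=n/k_2,\qquad k_1=\max\{2,\tfrac12\log x\}.$$
Then $k_1\le k_2\le n$, $n^2e^{2k_2}\lesssim N$, and $e^{k_1}\lesssim\sqrt x\lesssim x/k_1$. Thus $K(N,r)\lesssim nx/k_1$. Since $x\asymp1+r/\log N$, this is the claimed bound. ∎

### 4.4. Proof of Theorem 2.2

*Lower bound.* Let $S=\{1,\dots,r\}$ and let $\Omega$ be its complement. Choose orthonormal zero-mean vectors $u_1,\dots,u_{r-1}$ supported on $S$. Let $u_r$ be a zero-mean unit vector that is constant on each of $S$ and $\Omega$. Then $Z$ consists of the vectors that are constant on $\Omega$.

For $a\in S$ and $i\in\Omega$, expanding $\mathbf e_a\in Z$ in eigenvectors gives
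$$w_{ai}=-\lambda_ru_r(a)u_r(i)=\lambda_r/N.$$
So all $r(N-r)$ of these edges are present. Suppose the graph induced on $\Omega$ were disconnected. A nonzero zero-mean vector supported on $\Omega$ and constant on its components would be an eigenvector in $Z^\perp$, with eigenvalue $r\lambda_r/N<\lambda_r$. This is impossible, so at least $N-r-1$ further edges are present.

*Upper bound.* We join nodes carrying similar values by heavy paths. Spectral approximation is then needed only for vectors that are constant on each path.

By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose dual functionals have norm one. Apply this to $Z$ with the norm $\|\cdot\|_1/N$, and extend the functionals by Hahn–Banach. We obtain $N\times n$ matrices $X,Y$ such that $X$ has range $Z$ and
$$Y^TX=NI,\qquad|Y_{ia}|\le1,\qquad\sum_i\|x_i\|_1=nN,$$
where $x_i$ is row $i$ of $X$. The matrix $\Pi=XY^T/N$ is a projection onto $Z$.

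Fix an integer $b\ge2$ and put $c=1/(8(n+2))$. A weight $\omega$, depending only on $n$ and $b$, will be chosen below. Set $\eta=\min\{1,c/(2\omega)\}$.

Partition the $\ell_1$ ball of radius $b$ in $\mathbb R^n$ into finitely many cells of $\ell_1$ diameter at most $\eta$. Among the nodes whose rows lie in a given cell, form as many groups of exactly $b$ nodes as possible. Every other node forms a group by itself. The number of groups is
$$N'\le(n+1)N/b+O_{n,b}(1).$$
Let $s_i$ be one plus the largest $\|x_j\|_1$ in the group of $i$. Then $\sum_is_i\le(n+2)N$. Write $\|g\|_s^2=\sum_ig_i^2/s_i$.

Let $L_0$ be the Laplacian consisting of one unit-weight path through each group, and set
$$A=\omega L_0+c\operatorname{diag}(1/s_i),\qquad Q=(I-\Pi)^TA(I-\Pi).$$
Every row of $AX$ has $\ell_1$ norm at most $2\omega\eta+c\le2c$. Expanding $Q$ therefore gives
$$|(Q-A)_{ij}|\le2c(n+2)/N=1/(4N).$$
So (1) is the sum of $\omega L_0$ and the Laplacian of a complete graph with weights $0<w_{ij}\le2/N$.

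We sparsify only this complete graph. For groups $G,G'$, with $s_G$ the common value of $s_i$ on $G$, put
$$T_{GG'}=\sqrt{\frac{s_Gs_{G'}}{|G||G'|}}\sum_{i\in G,\,j\in G',\,i\ne j}w_{ij}.$$
Then $\|T\|\le2(n+2)$. Apply Lemma 4.2 so that $T$ changes by at most $c/4$ in norm. Impose $\Delta u_a=0$ for all $a$, and preserve the total weighted degree of each group. These are $rN+N'$ constraints. Including the paths, the graph has at most
$$(r+1)N+O_n(\sqrt{NN'})\tag{8}$$
edges.

If $\bar g$ is constant on groups, then $|\Delta[\bar g]|\le(c/4)\|\bar g\|_s^2$. If $h$ vanishes on singleton groups, then for every $g$,
$$|\Delta[h,g]|\le C_*\|h\|_s\|g\|_s,\qquad C_*=2b(b+1)+b(4n+9).$$
Indeed, on nonsingleton groups we have $|\Delta_{ii}|\le2b$ and $s_i\le b+1$, which bounds the diagonal part. For the off-diagonal part, replace $|h|$ and $|g|$ by their maxima on each group, and use the norms of $T$ before and after sparsification.

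Given $f$, write $g=(I-\Pi)f=\bar g+h$, where $\bar g$ consists of the group averages. A path on $b$ nodes has spectral gap at least $b^{-2}$. Since $\Delta Z=0$,
$$(Q+\Delta)[f]=(A+\Delta)[g]\ge\Big(\frac\omega{b^2}-C_*\Big)\|h\|_s^2-2C_*\|h\|_s\|\bar g\|_s+\frac{3c}4\|\bar g\|_s^2.$$
This is nonnegative for $\omega=b^2(C_*+2C_*^2/c)$, so (2) holds. The estimate (8) is uniform over systems. Letting $N\to\infty$ and then $b\to\infty$ completes the proof. ∎

### 4.5. The Lower Bounds in Theorems 2.1 and 2.3

For Theorem 2.3(a), fix a set of $m$ edges. The positive weights with $\lambda_1>0$ and $\lambda_r<\lambda_{r+1}$ form an open subset of $\mathbb R^m$. The realized span is a smooth map from this set to a Grassmannian of dimension $r(N-r-1)$. Its image has measure zero if $m$ is smaller than this dimension, and there are finitely many edge sets.

Now let $N\ge r^6$ and $y=r/\log N$. When $y$ is bounded, Theorem 2.2 supplies the lower bound in Theorem 2.1. We therefore assume $y\ge C_0$, with $C_0$ large.

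The hard system consists of two families of binary codes, one for each gap. Codes and Alon–Boppana bounds have been linked before, for example in [15].

**Step 1: the system.** Identify the nodes with the binary expansions of $0,\dots,N-1$ in $\mathbb F_2^m$, where $m=\lceil\log_2N\rceil$. View characters of $\mathbb F_2^m$ as $\pm1$ vectors on the nodes. Let $\mathcal H_b$ be the group of characters depending only on the lowest $b$ bits.

Choose $m_0$ with $N/(100r)<2^{m_0}\le N/(50r)$. If two characters differ on the lowest $m_0$ bits, their product sums to zero on each aligned run of $2^{m_0}$ nodes. Hence
$$|\chi^T\chi'|\le N/(50r).\tag{9}$$

Take $a=\lceil3\log_2y\rceil$ for Theorem 2.1, and $a=\lceil3\log_2r\rceil$ for Theorem 2.3(b). Set
$$k_1=8a,\qquad k_2=8m,\qquad\theta_j=k_j/r.$$
Then $\theta_1\le\theta_2\asymp1/y$. Choose integers $b_1\ge b_2\ge0$ with $r/4<k_j2^{b_j}\le r/2$. Put
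$$\mathcal D_1=\mathcal H_{b_1+a},\qquad\mathcal D_2=\mathcal H_m,\qquad N_1=2^{b_1+a}\le r^4.$$

Draw a list $\mathcal X_1$ of $k_1$ independent uniform characters of the bits $b_1+1,\dots,b_1+a$. Draw a list $\mathcal X_2$ of $k_2$ independent uniform characters of all $m$ bits. We require the following.

- The average of the characters in $\mathcal X_j$ is at most $1/2$ at every nonzero setting of their bits.
- The members of $\mathcal X_1$ are distinct and nontrivial.
- The restrictions of the members of $\mathcal X_2$ to the bits $b_1+a+1,\dots,m_0$ are distinct and nontrivial.

By Hoeffding's inequality and a union bound, the failure probability is at most
$$(2/e)^a+(2/e)^m+k_1^22^{-a}+100k_2^2N^{-1/6}<1.$$
Fix a successful choice and let
$$\mathcal U_j=\{\chi\psi:\chi\in\mathcal X_j,\ \psi\in\mathcal H_{b_j}\}.$$
Inequality (9) applies to distinct members of $\mathcal D_1\cup\mathcal U_2$. In particular, the Gram matrix of $\{\mathbf 1\}\cup\mathcal U_1\cup\mathcal U_2$ is at least $NI/2$.

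Orthonormalize these vectors in the order $\mathbf 1,\mathcal U_1,\mathcal U_2$. This gives a system of $r'\le r$ nonconstant vectors. From now on, $Z$ denotes its span together with $\mathbf 1$. For Theorem 2.1, extend it arbitrarily to $r$ vectors, since any realization of the longer system also realizes this one.

**Step 2: both gaps are small.** Suppose a graph of average degree $\kappa$ realizes the span. Scale it so that $\lambda_{r'}=1$. Split $B=L-I$ into its positive and negative spectral parts, $B=B_+-B_-$. Then $B_+Z=0$ and $0\preceq B_-\preceq P_Z$, where $P_Z$ is the orthogonal projection onto $Z$.

For a set $\mathcal S$ of characters, write
$$R_{\mathcal S}=\frac1{|\mathcal S|}\sum_{\chi\in\mathcal S}\chi\chi^T,\qquad\langle A\rangle_{\mathcal S}=\frac1N\operatorname{tr}(AR_{\mathcal S}).$$
The matrix $R_{\mathcal H_{b_j}}+R_{\mathcal D_j}-2R_{\mathcal U_j}$ is entrywise nonnegative and has zero diagonal. To see this, consider two nodes:

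- If they differ in the lowest $b_j$ bits, all three terms vanish.
- If they agree there but are separated by $\mathcal D_j$, the entry is at least $1+0-2\cdot\frac12=0$.
- Otherwise the entry is $1+1-2=0$.

Pairing this matrix with $B$, whose off-diagonal entries are nonpositive, gives
$$\langle B_+\rangle_{\mathcal D_j}+2\langle B_-\rangle_{\mathcal U_j}\le\langle B_-\rangle_{\mathcal H_{b_j}}+\langle B_-\rangle_{\mathcal D_j}.\tag{10}$$

For $\chi\in\mathcal D_1\setminus(\{\mathbf 1\}\cup\mathcal U_1)$, inequality (9) gives $B_-[\chi]/N\le2(r+1)/(50r)^2\le1/r$. It follows that
$$\langle B_-\rangle_{\mathcal H_{b_j}}\le5\theta_j,\qquad\langle B_-\rangle_{\mathcal D_1}\le\langle B_-\rangle_{\mathcal U_1}+5\theta_1.$$
Also $R_{\mathcal D_2}=I$, and $\tau:=\operatorname{tr}B_-\le r+1$. With $|B|=B_++B_-$, inequality (10) now yields
$$\langle B_-\rangle_{\mathcal U_1}\le10\theta_1,\qquad\langle|B|\rangle_{\mathcal D_1}\le15\theta_1,\qquad\operatorname{tr}B_+\le6\theta_2N.\tag{11}$$

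If the graph realizes the ordered system, the bound on $\tau$ improves. The largest $|\mathcal U_1|+1$ eigenvalues of $B_-$ then belong to $\operatorname{span}(\mathbf 1,\mathcal U_1)$. By the Gram bound and (11), their sum is at most $2(1+10\theta_1|\mathcal U_1|)\lesssim k_1$. Since $|\mathcal U_2|\le2|\mathcal U_1|$, we get $\tau\lesssim k_1$.

**Step 3: small gaps force many edges.** Call a node *good* if it has at most $100\kappa$ neighbors and
$$(B_+)_{ii}\le600\theta_2,\qquad(B_-)_{ii}\le100\tau/N.$$
At most $3N/100$ nodes are not good.

Partition the nodes into $N_1$ clusters according to their lowest $b_1+a$ bits. Each cluster has at most $2N/N_1$ nodes. Their indicators $f_c$ satisfy $\sum_cf_cf_c^T=R_{\mathcal D_1}$, so
$$\sum_c|B|[f_c]\le15\theta_1N.\tag{12}$$

The total weight of all ordered pairs is $\operatorname{tr}L\ge N-\tau$. Pairs with an endpoint that is not good contribute at most $2(3N/100+\operatorname{tr}B_+)$. Pairs inside clusters contribute
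$$\operatorname{tr}B-\sum_cB[f_c]\le6\theta_2N+15\theta_1N.$$
For large $C_0$, ordered pairs of good nodes in different clusters therefore carry weight at least $N/2$.

Let $h_c$ be the indicator of the good nodes outside cluster $c$ that have a good neighbor inside it. The supports of $f_c$ and $h_c$ are disjoint, so
$$-\sum_cB[f_c,h_c]\ge N/2.\tag{13}$$
Moreover, $\|h_c\|_1\le200\kappa N/N_1$. Since $h_c\ge0$, the off-diagonal entries of $B$ contribute nonpositively to $B[h_c]$. Using also $|(B_-)_{ij}|^2\le(B_-)_{ii}(B_-)_{jj}$, we obtain
$$|B|[h_c]=B[h_c]+2B_-[h_c]\le600\theta_2\|h_c\|_1+200\tau\|h_c\|_1^2/N.\tag{14}$$

Combine (12)–(14) with the Cauchy–Schwarz inequality $B[f,h]^2\le|B|[f]\,|B|[h]$. The result is
$$1\lesssim\theta_1\theta_2\kappa+\frac{\theta_1\tau\kappa^2}{N_1}.$$
Put $t=\theta_1\theta_2\kappa$. Since $N_1\ge2^a/(4\theta_1)$,
$$1\lesssim t+\frac{\tau}{\theta_2^22^a}\,t^2.$$

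The coefficient of $t^2$ is bounded in both cases. For the ordered system, $\tau\lesssim\log y$, $\theta_2\asymp1/y$ and $2^a\ge y^3$. For the span, $\tau\le r+1$, $\theta_2\ge1/r$ and $2^a\ge r^3$. Hence $t\gtrsim1$, that is,
$$\kappa\gtrsim\frac{r^2}{k_1k_2}.$$
The two choices of $a$ complete the proofs of Theorems 2.1 and 2.3. ∎

## 5. CONCLUSION

Any $r$ orthonormal zero-mean signals are the lowest nonconstant frequencies of a weighted graph of average degree $O(r^2)$. For $N\ge r^6$ we determined the worst-case degree up to constants, and for fixed $r$ we showed that it tends to $2r+2$. Requiring a sparse weighted graph therefore need not cost GSCS any accuracy relative to principal components.

Our graphs may have closely spaced low eigenvalues, and we control only their average degree. Fast construction, bounds on the maximum degree, and the optimal order for $N<r^6$ are not addressed here.
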